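# Conditional feature screening without a marginal signal condition under general predictor dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** Screening by conditional distance correlation retains the active predictors provided that each of them, taken alone, depends on the response given a significant variable $W$. We show that repeated conditioning removes this proviso for a large class of models. The design is unknown and need not be Gaussian or independent. The main requirement on it is an overlap condition, which prevents the inactive predictors from determining the active ones. Suppose that a fixed number of predictors act through a continuous index, and that mixtures of the response laws are identifiable. Under a geometric condition on the index, met by every polynomial in predictors of unbounded range, forward conditional screening recovers the active set exactly in $O(np)$ time when $\log p\le cn$. A second procedure treats varying coefficient polynomial models with sub-Gaussian predictors, quantitative overlap and independent errors that need no moments. It allows polynomially small signals or a nearly logarithmic number of active predictors. We also prove lower bounds for statistical query procedures. For every $k$, some polynomial model with bounded, nearly uniform predictors requires order $p^k$ queries of fixed accuracy. In a logistic model with $s$ active predictors, withholding $W$ raises the cost from order $p$ to at least order $p^s$.

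**Keywords** Conditional distance covariance · Interaction · Sure screening property · Statistical queries · Ultrahigh-dimensional data

## 1 Introduction

In many studies the number $p$ of predictors is so much larger than the sample size $n$ that only a few passes over the predictors are affordable. Examining all pairs or triples is then impractical. Feature screening aims to produce, at a cost linear in $p$, a short list that contains every active predictor.

Fan and Lv (2008) ranked predictors by Pearson correlation, and Li et al. (2012) used distance correlation to avoid specifying a model. Liu et al. (2014) and Barut et al. (2016) considered screening when some variables are already known to matter. Liu and Wang (2018) combined these aims by averaging the conditional distance correlation (CDC) of Wang et al. (2015) over a significant variable $W$. Their sure screening theorem, like the others, assumes that every active predictor has a large marginal utility. This can fail in simple models. If $X_1,X_2$ are jointly standard normal with correlation $c$, and $Y=X_1-cX_2+\epsilon$ with an independent error, then $X_2$ is independent of $Y$.

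A natural remedy is to condition on the predictors found so far and screen again. This is justified for linear and linear varying coefficient models (Wang 2009; Cheng et al. 2016), and for quadratic models under heredity (Hao and Zhang 2014). With general interactions, however, all remaining active predictors may be invisible at once. Azadkia and Chatterjee (2021) prove consistency of a model-free forward method by assuming that this does not happen. Fan et al. (2016) impose marginal signal conditions on squared variables. The guarantee of Liu and Ruan (2020) for pure interactions needs a sample size polynomial in $p$.

Stronger results are known for special designs. Andoni et al. (2014) learn sparse polynomials of independent uniform or Gaussian predictors without exhaustive search, and Andoni et al. (2019) treat one monomial of correlated Gaussian predictors. Chen and Meka (2020) and Damian et al. (2025) learn polynomials of a few directions in Gaussian space. Joshi et al. (2024) characterize the query complexity of sparse models under product designs.

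This paper proves that iterated conditional screening succeeds for a broad class of models under every design with overlap. The reason is geometric. If a function is independent of each of its arguments, then each of its level sets carries a distribution with the same marginals as the design. Such distributions cannot escape to infinity, so the function cannot be unbounded. Theorems 1 and 2 turn this observation into guarantees that are uniform in $p$, for fixed sparsity and an identifiable response family. Theorem 3 gives explicit bounds for polynomial models with sub-Gaussian predictors. To our knowledge, these are the first guarantees with cost linear in $p$ for general sparse polynomials under an unknown, nonparametric, dependent design. Theorem 4 shows that no such guarantee holds for statistical query procedures when the predictors are bounded.

Several ideas are borrowed. Chen and Meka (2020) used, for Gaussian designs, the fact that a large response forces relevant coordinates to be large. The forward and backward scheme follows Margaritis and Thrun (1999), and its length is bounded as in Bresler (2015) and Azadkia and Chatterjee (2021). Our second procedure combines greedy covering (Haussler 1988) with the barycentric spanners of Awerbuch and Kleinberg (2008). For binary responses, $W$ plays the part of a special regressor (Lewbel 2000).

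Section 2 describes the procedures and their properties. Section 3 gives examples, and Sect. 4 gives lower bounds. The Appendix contains the formal conditions and the proofs.

## 2 Iterated screening using conditional dependence

### 2.1 The methodology

We observe $n$ independent copies of $(W,\mathbf X,Y)$, where $W,Y\in\mathbb R$, $\mathbf X\in\mathbb R^p$ and $p\ge2$. Let $S$ be the active set, so that $F(y\mid W,\mathbf X)$ depends on $\mathbf X$ through $X_S$ only.

**Forward screening.** Let $G(x)=1/(1+e^{-x})$. For an integer $m\ge 2$, the grid $\mathcal G=\{G^{-1}(i/m):0<i<m\}$ divides the line into $m$ intervals, which we take to be closed on the right. For $L\subset\{1,\dots,p\}$, let $\mathcal P_L$ be the partition that records the intervals containing $W$ and $X_k$, $k\in L$. Define

$$
\omega_j(L)=\frac1{m^2}\sum_{x,y\in\mathcal G}E\big[\operatorname{Cov}\{I(X_j\le x),I(Y\le y)\mid\mathcal P_L\}^2\big]. \tag{1}
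$$

The squared distance covariance of real variables $U,V$ equals $4\iint\operatorname{Cov}\{I(U\le x),I(V\le y)\}^2dx\,dy$. Hence $4\omega_j(L)$ is the averaged squared conditional distance covariance of rounded versions of $G(X_j)$ and $G(Y)$. We do not use the denominators of the CDC.

Let $\hat\omega_j(L)$ be (1) under the empirical distribution, and fix $\delta\in(0,1)$. Start from $L=\emptyset$. While $|L|<\lfloor1/\delta\rfloor$ and $\max_{j\notin L}\hat\omega_j(L)>\delta$, add a maximizing index to $L$. From the final list $\hat L$, return

$$
\hat{\mathcal M}=\{j\in\hat L:\hat\omega_j(\hat L\setminus\{j\})>\delta\}.
$$

This takes $O\{\delta^{-1}p(n+m^{3+1/\delta})\}$ operations.

**Exceedance screening.** For weak signals we avoid conditioning on the values of all selected predictors. The parameters are $R\ge1$, $u>0$, positive integers $r,N,t_0$, and a bound $s$ on $|S|$. Put $D=2r+1$ and

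$$
\Psi(y)=(1,\cos 2uy,\sin 2uy,\dots,\cos 2ruy,\sin 2ruy)\in\mathbb R^D .
$$

Among any $p$ vectors in $\mathbb R^D$, one can choose at most $D$ so that each of the $p$ vectors is a linear combination of those chosen, with coefficients in $[-2,2]$. Such a *spanner* can be found in $pD^{O(1)}$ operations (Awerbuch and Kleinberg 2008).

Divide $[0,1]$ into $N$ equal intervals. A *box* is an event $H=\{W\in I_0,\ X_k\in I_k\text{ for }k\in B\}$ formed from these intervals. To process a box, start from $L=\emptyset$ and repeat the following step $t_0$ times. For each $k\le p$, compute the empirical version $\hat v_k$ of

$$
v_k=E\big[\Psi(Y)\,I\{H,\ |X_l|\le R\text{ for all }l\in L,\ |X_k|>R\}\big], \tag{2}
$$

and add to $L$ the indices of a spanner of $\hat v_1,\dots,\hat v_p$.

First process the $N$ boxes with $B=\emptyset$. Whenever a box with $|B|\le s-2$ yields the list $L$, also process every box obtained from it by adding one constraint $X_k\in I_k$ with $k\in L\setminus B$. The output $\tilde{\mathcal M}$ is the union of all the lists.

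### 2.2 Sure screening property

Fix a constant $b\ge2$. We say that the design has *overlap* $\lambda$ if, as measures,

$$
\mathcal L(W,X_S,X_{S^c})\ge\lambda\otimes\nu
\quad\text{for some }\nu\le\mathcal L(X_{S^c})\text{ of mass at least }1/b. \tag{3}
$$

Here $\lambda$ is a measure on the values of $(W,X_S)$, and its mass may be small. The dependence among the inactive predictors is unrestricted.

Let $W$ and the active predictors take values in closed sets $\mathcal W,\mathcal X\subset\mathbb R$, respectively. Open subsets are understood relative to these sets.

**Definition 1** A continuous function $g:\mathcal X^T\to\mathbb R$ is *Latin* if its range is compact and it takes every value of its range on every slab $\{x:x_j\in I\}$, where $j\in T$ and $I\subset\mathcal X$ is nonempty and open. A continuous function $f:\mathcal W\times\mathcal X^S\to\mathbb R$ is *admissible* if, for every proper subset $B$ of $S$, there is a nonempty open set of points $(w,x_B)$ at which the section $f(w,x_B,\cdot)$ is not Latin.

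Constants are Latin, and so is $\cos(x_1+x_2)$ on $\mathbb R^2$. Admissibility does not involve the distribution of the predictors. When $\mathcal X$ is unbounded, every polynomial that depends on all of $x_S$ is admissible. Section 3 gives further classes.

The first theorem replaces the marginal signal assumption.

**Theorem 1** *Assume (C1)–(C3) of the Appendix. Thus $|S|=s$ is fixed, the active variables are tight and have overlap of full support, and $Y$ depends on an index $f(W,X_S)$ from a compact family of admissible functions. Either the response family has identifiable mixtures, or the model is logistic with a nonconstant additive effect of an independent $W$. Then there are $\delta_0>0$ and $m_0$, depending on the class but not on $p$ or the particular design, such that*

$$
\max_{j\in S\setminus L}\omega_j(L)\ge\delta_0\qquad\text{for all }m\ge m_0\text{ and all }L\not\supset S. \tag{4}
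$$

*Moreover, $\max_{L\supset S}\max_k\omega_k(L)\to0$ as $m\to\infty$, uniformly over the class.*

The list $L$ in (4) may contain any number of inactive predictors. By martingale convergence along $m=2^i$, the bound also holds without rounding.

**Theorem 2** *Under the conditions of Theorem 1, let $\delta\le\delta_0/2$ and $m\ge m_0$. Then $|\hat{\mathcal M}|\le1/\delta$ and*

$$
P(S\subset\hat{\mathcal M})\ge1-(2pm)^{3+1/\delta}\exp\Big(-\frac{n\delta^2}{32m^{2+2/\delta}}\Big).
$$

*If $m$ exceeds a constant that depends on $\delta$ and the class, the same bound holds for $P(\hat{\mathcal M}=S)$.*

Substituting particular tuning constants gives the following.

**Corollary 1** *Under the conditions of Theorem 1, there are constants $m,\delta$ and $c>0$ such that forward screening takes $O(np)$ time and $P(\hat{\mathcal M}=S)\to1$ whenever $\log p\le cn$. The choice $m=1/\delta=\lceil\log\log n\rceil$ uses no knowledge of the class. It takes $O(np\log\log n)$ time and gives $P(S\subset\hat{\mathcal M})\to1$ whenever $\log p=O(n^a)$ with $a<1$.*

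For polynomial models, the dependence on sparsity and signal strength can be made explicit. No identifiability condition on the error is then needed.

**Theorem 3** *Assume (D1)–(D3) of the Appendix. Thus $Y=f(W,X_S)+\epsilon$, where $|S|\le s$ and $f$ is a polynomial of degree at most $d$ in $X_S$ with bounded Lipschitz coefficient functions. The error is independent and has bounded scale, the predictors are sub-Gaussian with Gaussian-type overlap, and each active predictor has a partial derivative of size at least $\tau$ on part of the unit cube. There is $C=C(b,d)$ such that the following holds with*

$$
\Gamma=(s/\tau)^{Cs\log s}.
$$

*Exceedance screening, with parameters depending only on $(b,d,s,\tau)$, takes at most $\Gamma np$ operations and returns at most $\Gamma$ indices. If $n\ge\Gamma\log p$, then*

$$
P(S\subset\tilde{\mathcal M})\ge1-\exp(-n/\Gamma).
$$

**Corollary 2** *Under the conditions of Theorem 3 with $b,d$ fixed, sure screening holds with a list of size $o(n)$ in each of the following cases.*

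1. *$s$ is fixed, $\tau=n^{-\kappa}$ and $\log p=O(n^a)$, where $a,\kappa\ge0$ and $a+C\kappa s\log s<1$.*
2. *$s=o\{\log n/(\log\log n)^2\}$, $\tau\ge s^{-O(1)}$ and $\log p=O(n^a)$ with $a<1$. Here the time is $n^{1+o(1)}p$.*

**Remark 1** The constant $\delta_0$ comes from a compactness argument and is not explicit. Exceedance screening relies on rare events, and its constants are large. We make no claim about performance at moderate sample sizes. Models with unrelated mean and variance functions of $\mathbf X$ are not covered.

## 3 Examples

**Example 1** (Designs) Let $(W,\mathbf X)=Z+\sigma\xi$, where $\sigma>0$ is fixed and $\xi$ is standard normal in $\mathbb R^{p+1}$. Let $Z=(Z_0,\dots,Z_p)$ be any vector independent of $\xi$ with $EZ_k^2\le1$. For $|S|=s$, the event $\Omega=\{Z_0^2+\|Z_S\|^2\le2(s+1)\}$ has probability at least $1/2$. On it, the conditional density of $(W,X_S)$ given $(Z,X_{S^c})$ is at least

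$$
(2\pi\sigma^2)^{-(s+1)/2}\exp\big[-\{w^2+\|x\|^2+2(s+1)\}/\sigma^2\big].
$$

Taking $\nu=P(X_{S^c}\in\cdot\,,\Omega)$ verifies (C1) uniformly in $p$. It also verifies (D2) if the $Z_k$ are uniformly sub-Gaussian.

Thus a small amount of independent normal noise gives overlap to a design with any dependence. In particular, all standardized Gaussian designs with smallest eigenvalue at least $\sigma^2$ are included, with no bound on the largest eigenvalue.

**Example 2** (Indices) Let $f$ be continuous and depend on every $x_j$, $j\in S$. Suppose that its restriction to each single coordinate $x_j$ is always constant or unbounded. For every proper subset $B$, the points with a nonconstant section form a nonempty open set. These sections are unbounded, so $f$ is admissible. This covers polynomials with continuous coefficient functions of $w$ on any unbounded $\mathcal X$, including counts. For $\mathcal X=\mathbb R$, it also covers all functions that are convex or concave in each coordinate.

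When $\mathcal X$ is an interval, functions that are strictly monotone in each $x_j$ are admissible, because no section attains its maximum on an interior slab.

When $\mathcal W$ and $\mathcal X$ are compact intervals, the admissible functions contain an open dense set of continuous functions. Indeed, fix $B$ and one section. Adding a small narrow bump at a maximizer makes the overall maximum exceed the maximum over some closed slab with nonempty interior. This strict inequality persists under small changes of $f$ and of $(w,x_B)$. It remains to intersect over the finitely many $B$.

**Example 3** (Responses) Condition (C3)(a) holds for $Y=f+\epsilon$ if $\epsilon$ is independent and its characteristic function is nonzero on a dense set. This includes normal, uniform and Cauchy errors. It continues to hold after an unknown continuous, strictly increasing transformation of $Y$. It also holds for Poisson responses with mean $e^f$.

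Model (1.1) of Liu and Wang (2018) satisfies (D1)–(D3) once the interval $0.6\le W\le0.9$ is mapped affinely onto $[0,1]$. Theorem 3 therefore covers its Cauchy version, which their moment condition excludes.

## 4 Lower bounds

A *statistical query procedure* (Kearns 1998) adaptively chooses functions $\phi$ of one observation, with $|\phi|\le1$. For each it receives $E\phi$ up to an arbitrary error of at most $\zeta$, called the tolerance. Both of our procedures have this form. Their proofs show that the first needs $O(p)$ queries of fixed tolerance, and the second at most $\Gamma p$ queries of tolerance $1/\Gamma$.

Call a procedure *successful* for a model if it returns, with probability at least $1/2$, a set of at most $p/2$ indices containing $S$. This must hold for every placement of the active predictors and all permitted answers.

**Theorem 4** *(a) Let $k\ge1$, $s=2k+1$ and $0<\eta<1$. There are a polynomial $f$ and a density on $[0,1]^s$ with values in $[1-\eta,1+\eta]$ that have the following property. Let $X_S$ have this density, let $W$ and the other predictors be independent uniform variables, and let $Y=f(X_S)+\epsilon$ with an independent standard normal error. Then any $k$ predictors are jointly independent of $(W,Y)$. A successful procedure needs at least $c\zeta^2p^{k+1}$ queries, where $c>0$ does not depend on $p$ or $\zeta$.*

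*(b) Let the predictors be independent standard normal variables, let $W$ be independent of them and uniform on $[-1,1]$, and let $Y$ be binary with*

$$
P(Y=1\mid W,\mathbf X)=G\Big(W+\prod_{j\in S}X_j\Big),\qquad |S|=s\ge2 .
$$

*For fixed $s$, $O(p)$ queries of fixed tolerance recover $S$. A successful procedure whose queries do not involve $W$ needs at least $\zeta^2(p/s)^s/4$ queries.*

*(c) Let $d\ge2$ divide $s$. There is a model satisfying (D1)–(D3), with $b=4$ and $\tau=2^{-d}$, for which a successful procedure with $\zeta=4e^{-s}$ needs at least $e^{-3s}(p/s)^d$ queries.*

Part (a) and Theorem 2 give a dichotomy for a nondegenerate closed interval $\mathcal X$. Every polynomial regression with normal errors can be screened with $O(p)$ queries of fixed tolerance, over every design class (C1), if and only if $\mathcal X$ is unbounded.

Part (b) shows how much one significant variable can be worth. Part (c) shows that, for fixed small $\tau$, the exponent $s\log^2s$ in Theorem 3 is optimal up to the factor $\log^2s$ among query procedures with cost linear in $p$. Its example uses the exponentially small overlap that (D2) permits.

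## Appendix

Theorems 1 and 2 use the following conditions. The *class* consists of all models that satisfy them with the same $s,b,\mathcal W,\mathcal X,\lambda,(P_t)$ and $\mathcal F$.

**(C1)** $|S|=s$ and $E\log\{1+\|(W,X_S)\|\}\le b$. Condition (3) holds with $\lambda=\lambda_W\otimes\lambda_X^{\otimes s}$, where $\lambda_W$ and $\lambda_X$ are finite measures with supports $\mathcal W$ and $\mathcal X$.

**(C2)** Given $(W,\mathbf X)$, the law of $Y$ is $P_t$ with $t=f(W,X_S)$, and $t\mapsto P_t$ is weakly continuous on $\mathbb R$. The function $f$ belongs to a family $\mathcal F$ of admissible functions that is compact under uniform convergence on compact sets.

**(C3)** One of the following holds.

- (a) The mixture $\int P_t\,d\mu(t)$ determines the probability measure $\mu$.
- (b) $P_t$ is Bernoulli with mean $G(t)$, $\mathcal W$ is an interval, and $W$ is independent of $\mathbf X$. Every $f\in\mathcal F$ has the form $a(w)+f_0(x)$ with $a$ nonconstant.

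Theorem 3 uses the following conditions, with $s\ge2$, $d\ge1$ and $0<\tau\le1$.

**(D1)** $Y=f(W,X_S)+\epsilon$, where $|S|\le s$ and $f(w,x)=\sum_{|\alpha|\le d}\beta_\alpha(w)x^\alpha$. On $[0,1]$, each $\beta_\alpha$ is bounded by $b$ and is $b$-Lipschitz. The error is independent of $(W,\mathbf X)$, and $P(|\epsilon|>b)\le1/4$.

**(D2)** $E\exp(X_k^2/b)\le b$ for all $k$. Condition (3) holds with $\lambda$ having density $\exp\{-b(s+\|x\|^2)\}$ on $[0,1]\times[0,\infty)^S$. The variables may also take values outside this set.

**(D3)** For each $j\in S$, the set $\{(w,x)\in[0,1]\times[0,1]^S:|\partial f/\partial x_j|\ge\tau\}$ has volume at least $e^{-bs}$.

### Proof of Theorem 1

**Step 1.** *If $X_T$ has support $\mathcal X^T$, $g$ is continuous, and $g(X_T)$ is independent of each $X_j$, $j\in T$, then $g$ is Latin.*

Let $t$ lie in the closure of the range of $g$ in $[-\infty,\infty]$, and let $O_i$ be open neighbourhoods shrinking to $t$. By full support, $P\{g(X_T)\in O_i\}>0$. Let $\mu_i$ be the law of $X_T$ given this event. By independence, $\mu_i$ has the same one-dimensional marginals as $X_T$. The sequence is therefore tight, and a subsequence converges to a law $\mu_\infty$ with those marginals.

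Under $\mu_i$ we have $g\in O_i$. The continuous mapping theorem shows that $t$ is finite and $\mu_\infty(g=t)=1$. Every nonempty open slab has positive $\mu_\infty$-measure, so $g$ takes the value $t$ on it. In particular, the range is closed in $[-\infty,\infty]$ and hence compact.

**Step 2.** *We compare $\omega_j$ with a weakly continuous functional.*

In case (C3)(a), put $Z=Y$ and $\mathcal Q_L=\mathcal P_L$. In case (b), put $Z=(W,Y)$ and let $\mathcal Q_L$ record only the grid intervals of $X_L$. For a law $Q$, define

$$
\Delta_j(Q)=\iint\operatorname{Cov}_Q\{I(X_j\le x),I(Z\le z)\}^2\,dG(x)\,dG(z),
$$

where inequalities and integration in $z$ are coordinatewise. Under weak convergence, distribution functions converge almost everywhere. Hence $\Delta_j$ is weakly continuous. It vanishes exactly when $X_j$ and $Z$ are independent. We claim that

$$
\sum_{H\in\mathcal Q_L}P(H)\,\Delta_j\{P(\cdot\mid H)\}\le\omega_j(L)+C/m \tag{5}
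$$

for an absolute constant $C$.

Moving one argument within a grid interval changes the squared covariance by at most the probability that the corresponding variable falls in that interval. Each interval has $G$-measure $1/m$. The integral therefore differs from its grid sum by $O(1/m)$, uniformly over laws. This proves (5) in case (a).

In case (b), for $w\in\mathcal G$, the independence of $W$ and $\mathbf X$ gives

$$
\begin{aligned}
&\operatorname{Cov}\{I(X_j\le x),I(W\le w,Y\le y)\mid H\}\\
&\qquad=\sum_{J\subset(-\infty,w]}P(W\in J)\operatorname{Cov}\{I(X_j\le x),I(Y\le y)\mid H,W\in J\},
\end{aligned}
$$

where $J$ runs over grid intervals. The Cauchy–Schwarz inequality then yields (5).

**Step 3.** *Assuming that (4) fails, we select a sequence of cells.*

There are then models $P^{(i)}$ in the class, resolutions $m_i\to\infty$ and lists $L_i\not\supset S$ for which the left side of (4) tends to zero. The dimension may vary with $i$. Relabel the active predictors and pass to a subsequence, so that $B=L_i\cap S$ is fixed and $f_i\to f\in\mathcal F$. Put $T=S\setminus B$.

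Let $V=(W,X_B)$ in case (a) and $V=X_B$ in case (b). There is a nonempty open set $O$ of values of $V$ at which the section of $f$ is not Latin. In case (b), this uses the fact that $w$ only adds a constant to the section. If $V$ has no coordinates, its value space is a single point. Choose a nonempty open ball $O'$ such that a slightly larger closed ball $O''$ lies in $O$. For large $i$, on every cell of $\mathcal Q_{L_i}$ that meets $\{V\in O'\}$, the variable $V$ stays in $O''$. Its oscillation on such cells tends to zero uniformly.

Let $Q_i=\lambda\otimes\nu_i$ be the measure in (3). These cells have total $Q_i$-mass at least $q=\lambda(V\in O')/b>0$. Let $e_i$ be the sum over $j\in T$ of the left side of (5), so that $e_i\to0$. Discard each cell $H$ that violates one of

$$
Q_i(H)\ge\frac q4P^{(i)}(H),\qquad
E^{(i)}\big[\log\{1+\|(W,X_S)\|\}\mid H\big]\le\frac{4b}q,
$$

$$
\sum_{j\in T}\Delta_j\{P^{(i)}(\cdot\mid H)\}\le\frac{4e_i}q .
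$$

The first requirement removes $Q_i$-mass at most $q/4$. So does each of the others, by Markov's inequality and $Q_i\le P^{(i)}$. Hence some cell $H_i$ of positive mass remains.

**Step 4.** *We pass to the limit.*

The laws of $(W,X_S)$ given $H_i$ are tight. Since $f_i\to f$ locally uniformly and $P_t$ is weakly continuous, so are the laws of $(W,X_S,Y)$. Take a subsequential limit $Q$. Under $Q$, the variable $V$ equals a constant in $O''$, and each $X_j$, $j\in T$, is independent of $Z$.

The event $H_i$ involves only $(W,\mathbf X)$. Testing against products of bounded continuous functions therefore shows that, under $Q$, the conditional law of $Y$ is $P_{f(W,X_S)}$.

The event $H_i$ does not involve $X_T$, and $Q_i$ is a product measure. Writing $\bar\lambda_X$ for the normalization of $\lambda_X$, we obtain

$$
P^{(i)}(X_T\in\cdot\mid H_i)\ge\frac{Q_i(H_i)}{P^{(i)}(H_i)}\,\bar\lambda_X^{\otimes T}\ge\frac q4\,\bar\lambda_X^{\otimes T}.
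$$

This inequality passes to the limit, so $X_T$ has full support under $Q$. Let $g$ be the section of $f$, or of $f_0$ in case (b), at the limiting value of $V$. It is not Latin.

Fix $j\in T$ and a Borel set $I$ with $Q(X_j\in I)>0$. Let $\mu$ be the law of $g(X_T)$, and $\mu_I$ its law given $X_j\in I$. In case (a), these two laws give the same mixture, so $\mu=\mu_I$.

In case (b), $W$ remains independent of $X_T$ under $Q$, and its law dominates a positive multiple of $\lambda_W$. Hence

$$
\int G(z+t)\,d\mu(t)=\int G(z+t)\,d\mu_I(t)
$$

at $z=a(w)$ for almost every $w$, and by continuity for every $w\in\mathcal W$. These values of $z$ fill a nondegenerate interval. Both sides are analytic for $|\operatorname{Im}z|<\pi/2$, because $G$ is bounded and analytic there. They therefore agree on $\mathbb R$. The logistic characteristic function has no zeros, so again $\mu=\mu_I$.

Thus $g(X_T)$ is independent of every $X_j$, $j\in T$. This contradicts Step 1 and proves (4).

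**Step 5.** *We prove the last assertion.*

Let $L\supset S$ and let $F_t$ be the distribution function of $P_t$. Put $U=(W,X_S)$, and let $U'$ be a conditionally independent copy of $U$ given $\mathcal P_L$. In (1), we may replace $I(Y\le y)$ by $F_{f(U)}(y)$. Therefore

$$
\begin{aligned}
\omega_k(L)&\le\frac1m\sum_{y\in\mathcal G}E\operatorname{Var}\{F_{f(U)}(y)\mid\mathcal P_L\}\\
&\le E\int|F_{f(U)}-F_{f(U')}|\,dG+\frac2m .
\end{aligned}
$$

The vectors $U,U'$ are uniformly tight and lie in the same grid rectangle. The mesh tends to zero on compact sets, where $\mathcal F$ is bounded and equicontinuous. Finally, $\int|F_t-F_{t'}|\,dG$ is bounded, continuous in $(t,t')$ and zero on the diagonal. The right side thus tends to zero uniformly. □

### Proof of Theorem 2

**Step 1.** *We bound the estimation error.*

Fix a cell $H$ and $x,y\in\mathcal G$. Let $q_{00},q_{01},q_{10},q_{11}$ be the probabilities of the four parts into which the two indicators in (1) split $H$. The probability of $H$ times the squared conditional covariance is

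$$
\frac{(q_{11}q_{00}-q_{10}q_{01})^2}{(q_{00}+q_{01}+q_{10}+q_{11})^3},
$$

interpreted as zero at the origin. On the nonnegative orthant, its partial derivatives are bounded by $1/2+3/16<1$.

If $|L|\le1/\delta$, there are at most $m^{1+1/\delta}$ cells. Estimating every such probability within $\delta/(8m^{1+1/\delta})$ therefore ensures

$$
|\hat\omega_j(L)-\omega_j(L)|\le\delta/2\qquad\text{for all }j\text{ and all }|L|\le1/\delta. \tag{6}
$$

There are at most $4(p+1)^{1+1/\delta}m^{3+1/\delta}$ probabilities. By Hoeffding's inequality, (6) holds with the probability stated in the theorem. Assume it from now on.

**Step 2.** *The forward stage ends with $S\subset\hat L$.*

Put

$$
\Pi(L)=\frac1m\sum_{y\in\mathcal G}E\{P(Y\le y\mid\mathcal P_L)^2\}\in[0,1].
$$

For $x\in\mathcal G$, the indicator $I(X_j\le x)$ is measurable with respect to $\mathcal P_{L\cup\{j\}}$, and its conditional variance is at most $1/4$. The conditional Cauchy–Schwarz inequality gives

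$$
4\omega_j(L)\le\Pi(L\cup\{j\})-\Pi(L).
$$

Each addition thus raises $\Pi$ by more than $2\delta$. There are fewer than $1/(2\delta)\le\lfloor1/\delta\rfloor$ additions, so the size limit is not reached. At termination, $\omega_j(\hat L)\le3\delta/2<\delta_0$ for all $j\notin\hat L$. By (4), $S\subset\hat L$.

**Step 3.** *We analyse the backward stage.*

If $j\in S$, it is the only active index missing from $\hat L\setminus\{j\}$. By (4) and (6), it is retained. If $j\in\hat L\setminus S$, then $\hat L\setminus\{j\}\supset S$. For large $m$, Theorem 1 gives $\omega_j(\hat L\setminus\{j\})\le\delta/2$, and $j$ is removed. □

### Proof of Theorem 3

Here $C$ denotes constants that depend only on $(b,d)$. We use two classical facts about a univariate polynomial of degree at most $d$. If its absolute value is at most one on an interval of length $l$, then its derivative is bounded there by $2d^2/l$ (A. Markov). If its absolute value is at most one on $[-1,1]$, then it is bounded by $(2|t|)^d$ for $|t|\ge1$ (Chebyshev).

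**Step 1.** *We choose the parameters.*

Put $\Lambda=36d^26^d$ and $M=2^{s+1}sb\,e^{bs}$. Take

$$
R^2=C_1\log s,\qquad r=\lceil C_2sR^2\rceil,\qquad t_0=\lceil8sDrd\log(4brd)\rceil,\qquad K=Dt_0 .
$$

Each list has at most $K$ elements, and $K\le Cs^5R^8$ once $C_2$ is fixed. We can choose first $C_2$ and then $C_1$ so that $R\ge1$ and

$$
4^r\ge4bM\exp\{bs(1+\Lambda^2R^2)\},\qquad 2b^2K\le e^{R^2/b}. \tag{7}
$$

The number $\bar f=b(s+1)^d(\Lambda R)^d$ bounds $|f|$ on $[0,1]\times[0,\Lambda R]^S$. Set

$$
u=\min\Big\{\frac1{4br},\frac1{2\bar f}\Big\},\qquad N=\Big\lceil\frac{2d^2(d+1)\bar f}{\tau}\Big\rceil,\qquad h=\frac1N,
$$

$$
\eta_0=(u\tau/d^2)^{2r}h^s,\qquad \zeta_0=\frac{\eta_0}{10s(2D+1)}.
$$

At most $(KN)^s\le(s/\tau)^{Cs}$ boxes are processed, which gives the bounds on time and list size. Also, $\zeta_0^{-1}\le(s/\tau)^{Cs\log s}$.

Over all boxes, all lists of size at most $K$ and all $k$, the vectors (2) have at most $D(2pN)^s(p+1)^{K+1}$ coordinates in total. If the constant in $\Gamma$ is large and $n\ge\Gamma\log p$, Hoeffding's inequality shows that all are estimated within $\zeta_0$, with probability at least $1-e^{-n/\Gamma}$. We work on this event.

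**Step 2.** *For a given $j\in S$, we choose a reference point.*

Let $\Phi=\max_{k\in S}\exp(X_k^2/b)$, so that $\Phi\ge1$ and $E\Phi\le sb$. Call a box $H$ with index set $B\subset S$ *light* if

$$
E\{\Phi I(H)\}\le Mh^{1+|B|}.
$$

For a fixed $B$ the boxes are disjoint, so those that are not light occupy volume at most $sb/M$ in the unit cube. Over all $B$, they occupy volume at most $e^{-bs}/2$. By (D3), the cube contains a point $(w^\circ,x^\circ)$ at which $|\partial f/\partial x_j|\ge\tau$ and all of whose boxes are light.

Fix a box $H$ containing this point, with $B\subset S\setminus\{j\}$, and put $T=S\setminus B$. Steps 3–5 show that the list produced from $H$ meets $T$.

**Step 3.** *We bound the regression function on $H$.*

Put

$$
a=f(w^\circ,x_B^\circ,0),\qquad g(x_T)=f(w^\circ,x_B^\circ,x_T)-a,\qquad A=\max_{[-R,R]^T}|g|.
$$

Markov's derivative bound in coordinate $j$ gives $A\ge\tau/(2d^2)$.

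Apply Chebyshev's bound on lines through the centre of $[0,R]^T$. This gives $\max_{[0,R]^T}|g|\ge6^{-d}A$. Since $g(0)=0$, Markov's bound for $t\mapsto g(tx)$ on $[0,\Lambda]$ then gives

$$
\max_{[0,\Lambda R]^T}|g|\ge\frac{\Lambda}{2d^2}\,6^{-d}A=18A .
$$

Shrink $[0,\Lambda R]^T$ towards a maximizer by the factor $1/(4d^2)$, and call the resulting cube $\mathcal C$. Its volume is at least one. Markov's bound on segments from the maximizer shows that $|g|\ge9A$ on $\mathcal C$.

Let $F=f(W,X_S)-a$. Comparing monomials on $H$ gives

$$
\begin{aligned}
|F-g(X_T)|&\le hb(d+1)(s+1)^d(1\vee\|X_T\|_\infty)^d\\
&\le A\Big(\frac{1\vee\|X_T\|_\infty}{\Lambda R}\Big)^d .
\end{aligned}
$$

Consequently, on $H$,

$$
\begin{aligned}
|F|&\le2A &&\text{if }\|X_T\|_\infty\le R,\\
8A\le|F|&\le 1/u &&\text{if }X_T\in\mathcal C,\\
|F|&\le2A\{2(1\vee\|X_T\|_\infty)\}^d &&\text{always.}
\end{aligned} \tag{8}
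$$

The last line uses Chebyshev's bound on lines through the origin.

**Step 4.** *We construct a positive measure that the procedure covers.*

For events $U$ determined by $(W,\mathbf X)$, define

$$
\mu(U)=E\{\sin^{2r}(uF)\,I(H\cap U)\},\qquad \eta=(2uA)^{2r}Mh^{1+|B|}\ge\eta_0 .
$$

We have $(1\vee\|X_T\|_\infty)^{2rd}\le(brd)^{rd}\Phi$. Since $H$ is light, (8) gives

$$
\mu(\|X_T\|_\infty\le R)\le\eta,\qquad \mu(H)\le(4brd)^{rd}\eta. \tag{9}
$$

Let $U_L=\{|X_l|\le R\text{ for all }l\in L\}$, and suppose that $|L|\le K$ and $L\cap T=\emptyset$. The constraints with $l\in B$ hold automatically on $H$. By (D2) and (7), the remaining constraints hold on a set of $\nu$-measure at least

$$
1/b-Kbe^{-R^2/b}\ge1/(2b).
$$

On $H\cap\{X_T\in\mathcal C\}$, (8) gives $|\sin(uF)|\ge4uA$. Hence (3) and (7) yield

$$
\mu(U_L)\ge\frac{(4uA)^{2r}h^{1+|B|}}{2b}\,e^{-bs(1+\Lambda^2R^2)}\ge2\eta. \tag{10}
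$$

Next we relate $\mu$ to (2). Write $\sin^{2r}(ut)=\sum_{|l|\le r}c_le^{2ilut}$, where $\sum|c_l|=1$. For $|v|\le2ru$, the characteristic function $\varphi$ of $\epsilon$ satisfies

$$
\operatorname{Re}\varphi(v)\ge\tfrac34\cos\tfrac12-\tfrac14>\tfrac13 .
$$

Thus

$$
\psi(y)=\sum_{|l|\le r}\frac{c_l\,e^{2ilu(y-a)}}{\varphi(2lu)}
$$

is real and equals $\theta^\top\Psi(y)$ for some $\theta$ with $\|\theta\|_1\le3\sqrt2<5$. It satisfies $E\{\psi(Y)\mid W,\mathbf X\}=\sin^{2r}(uF)$. Therefore

$$
\theta^\top v_k=\mu(U_L\cap\{|X_k|>R\})\ge0,\qquad |\theta^\top(\hat v_k-v_k)|\le5\zeta_0 .
$$

The procedure does not need to know $\theta$.

**Step 5.** *The list meets $T$.*

Suppose it does not, so that (10) holds at every stage. By (9) and (10), at least half of the $\mu$-mass of $U_L$ has an exceedance in $T$. Hence some $k\in T$ satisfies $\theta^\top v_k\ge\mu(U_L)/(2s)$. If $J$ is the spanner chosen at this stage, then

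$$
\frac{\mu(U_L)}{2s}\le2D\max_{l\in J}\theta^\top v_l+5(2D+1)\zeta_0,
$$

where an empty maximum is zero. The last term equals $\eta_0/(2s)$, which is at most $\mu(U_L)/(4s)$. It follows that

$$
\mu(U_{L\cup J})\le\Big(1-\frac1{8sD}\Big)\mu(U_L).
$$

After $t_0$ steps, (9) gives $\mu(U_L)\le\eta$. This contradicts (10).

**Step 6.** *The index $j$ is listed.*

Start from the box with $B=\emptyset$ that contains the reference point. Its list contains some $k\in S\setminus B$. If $k\ne j$, then $|B|\le s-2$, and the procedure also processes the box containing the reference point with index set $B\cup\{k\}$. Steps 3–5 apply to that box as well. After at most $|S|$ such boxes, $j$ has been listed. Since $j\in S$ was arbitrary, $S\subset\tilde{\mathcal M}$. □

### Proof of Theorem 4

**Step 1.** *We prove a query bound.* The argument is standard; compare Kearns (1998) and Joshi et al. (2024).

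Let $Z$ denote the observed variables other than $\mathbf X$. Under a reference law $Q_0$, let the predictors be independent with common law $\gamma$, and independent of $Z$. Under $Q_S$, let the inactive predictors be independent with law $\gamma$, and independent of $(X_S,Z)$. Suppose that any $k$ active predictors together with $Z$ have the same law under $Q_S$ as under $Q_0$. Suppose also that $\ell_S=dQ_S/dQ_0$ satisfies $E_0(\ell_S-1)^2\le\chi^2$.

For a query $\phi$, let $\phi=\sum_A\phi_A$ be its orthogonal Hoeffding decomposition in $\mathbf X$ with $Z$ fixed. Then $\sum_AE_0\phi_A^2\le1$. The function $\ell_S-1$ has components only for $A\subset S$ with $|A|>k$. Therefore

$$
(E_S\phi-E_0\phi)^2\le\chi^2\sum_{A\subset S,\ |A|>k}E_0\phi_A^2 .
$$

Place the active predictors uniformly at random. Since $P(A\subset S)\le(s/p)^{|A|}$, the answer $E_0\phi$ violates the tolerance with probability at most $\chi^2\zeta^{-2}(s/p)^{k+1}$.

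Run the procedure with the answers $E_0\phi$. Its queries and output are then independent of $S$. An output of size at most $p/2$ contains $S$ with probability at most $2^{-s}\le1/4$. This run is a permitted one unless some answer violates the tolerance. Hence a successful procedure needs at least

$$
\frac{\zeta^2}{4\chi^2}\Big(\frac ps\Big)^{k+1} \tag{11}
$$

queries.

**Step 2.** *We prove (a).*

For $x\in[0,1]^s$, put $\vartheta(x)=\arccos\{\sum_jx_j/(2s)\}$. For a large integer $N$, let $f(x)=\cos\{N\vartheta(x)\}$. This is a Chebyshev polynomial in $\sum_jx_j/(2s)$. Let $U$ be uniform on the cube, and let $\Theta=N\vartheta(U)\bmod2\pi$. Densities on cubes and on the circle are taken relative to the uniform probability.

Given any $s-1=2k$ coordinates of $U$, the variable $\vartheta(U)$ has Lebesgue density $2s\sin\vartheta$ on a subinterval of $[\pi/3,\pi/2]$. As a function on $\mathbb R$, this density has total variation at most $4s$. The conditional density of $\Theta$ is a Riemann sum of it with mesh $2\pi/N$. Hence, for all $|A|\le2k$, the joint density of $(U_A,\Theta)$ is uniformly within $e_N=8\pi s/N$ of one.

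We now reweight the design to obtain exact independence. Let $\mathcal V$ be the Banach space of sums

$$
g(x,\varphi)=\sum_{|A|\le k}g_A(x_A,\varphi),\qquad\|g\|=\sum_A\|g_A\|_\infty,
$$

in which $g_A\in L^\infty$ integrates to zero in each $x_j$, $j\in A$. For $|A|\le k$, let $M_Ag$ be the density of the signed measure $E[g(U,\Theta)I\{(U_A,\Theta)\in\cdot\}]$.

If $\Theta$ were uniform and independent of $U$, this density would be $\sum_{A'\subset A}g_{A'}$. The contribution of any component $g_{A'}$ involves only the law of $(U_{A\cup A'},\Theta)$, and $|A\cup A'|\le2k$. Thus

$$
\Big\|M_Ag-\sum_{A'\subset A}g_{A'}\Big\|_\infty\le e_N\|g\|.
$$

Define

$$
(\mathcal Tg)_A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}M_{A'}g .
$$

The $M_Ag$ are marginals of one signed measure, so $\mathcal Tg\in\mathcal V$. Inclusion–exclusion gives $\|\mathcal Tg-g\|\le3^se_N\|g\|$. Choose $N$ with $3^se_N\le\eta/2$. The Neumann series then yields $g\in\mathcal V$ with $\mathcal Tg=1$ and $\|g-1\|\le\eta$. Inverting the inclusion–exclusion formula, we obtain $M_Ag=1$ for all $|A|\le k$.

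Each $(U_A,\Theta)$ with $|A|\le k$ has a density, so $x\mapsto g(x,N\vartheta(x)\bmod2\pi)$ is well defined almost everywhere. It is a probability density with values in $[1-\eta,1+\eta]$. Under this density, any $k$ coordinates are jointly uniform and independent of $\Theta$, and hence of $f$.

Since $|f|\le1$ and the error is normal, the likelihood ratio in Step 1 is at most $2e^{2|y|+1/2}$. It is therefore square integrable, and (11) proves (a).

**Step 3.** *We prove (b).*

The model satisfies (C1), (C2) and (C3)(b). The proof of Theorem 2 uses only the accuracy of the $O(p)$ probabilities that the procedure requests, with negative answers replaced by zero. This gives the upper bound.

Changing the signs of $W$ and of one active predictor preserves the design and exchanges the two response probabilities. Thus any $s-1$ predictors are independent of $Y$, and $P(Y=1)=1/2$. Apply (11) with $Z=Y$, $k=s-1$ and $\chi^2=1$.

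**Step 4.** *We prove (c).*

Split $S$ into blocks of size $d$, and let $f$ be the sum of the products over the blocks. Let $\epsilon$ be standard normal, $W$ uniform on $[0,1]$, and the inactive predictors random signs, all independent. Independently of these, let $X_S$ be standard normal with probability $e^{-s}$, and a vector of independent random signs otherwise. Conditions (D1) and (D2) hold with $b=4$. For (D3), note that $\partial f/\partial x_j\ge2^{-d}$ when the other coordinates of its block exceed $1/2$.

This model is within total variation distance $e^{-s}$ of the model in which $X_S$ always consists of signs. In the latter, any $d-1$ predictors are independent of $(W,Y)$, and $\ell_S\le2^s$, so we may take $\chi^2=2^s$. An answer with tolerance $2e^{-s}$ for the sign model has tolerance $4e^{-s}$ for the original model. By (11), the number of queries is at least

$$
e^{-2s}2^{-s}(p/s)^d\ge e^{-3s}(p/s)^d .\qquad\square
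$$
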